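# Exponentially Stable Distributed Optimization with Singular Analytic Constraints via Dynamic Extension and Singular Perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing exponential-stability results for distributed optimization with nonlinear constraints rely on a constraint qualification and on quadratic growth. At a singular minimizer, Lagrange multipliers may not exist, and the minimizer need not depend on the data in a Lipschitz way. This paper shows that, for real-analytic data on a connected undirected network, both hypotheses can be removed. Local and coupled constraints are allowed, of equality and inequality type.

The key step is a dynamic extension. Finitely many Taylor coefficients of a regularized penalty path satisfy a system of equations that is regular, however singular the problem is, and that retains the sparsity of the network. This yields a finite-dimensional, time-invariant, distributed iteration with fixed gains. For almost every regularization center, suitable problem-dependent orders, and sufficiently small penalty parameter and step size, every strict local minimizer is the output of an exponentially stable set of equilibria. Small errors in the computations, messages or data cause only a proportional error in the estimate.

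If the constraint violation has compact sublevel sets, the parameters can be chosen so that almost every initial point in a prescribed sublevel set gives exponential convergence, and the limit is feasible when the initial violation is small. Two converse results show that neither analyticity nor the use of higher derivatives can simply be dropped.

**Keywords:** distributed optimization, singular constraints, exponential stability, dynamic extension.

## 1 Introduction

In distributed optimization, agents minimize a sum of private objectives by exchanging information with their neighbors. Constraints may be local, so that each is known to one agent [2], or coupled through a sum over the network [3]. Exponential stability is a particularly useful guarantee in this setting. It gives a linear rate, and it keeps the effect of rounding, communication and modeling errors proportional to their size.

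For strongly convex objectives and affine constraints, optimal linear rates are known [3, 4]. Local nonlinear equalities were treated in [5]. Recently, Ren, Wang, Su and Shi [1] combined the feedback-linearization viewpoint of [6] with a singular-perturbation realization. They proved local exponential stability for nonconvex objectives with local or coupled nonlinear equalities. Their theorems assume quadratic growth on the feasible set and full row rank of the constraint Jacobian. They point to singular constraints, such as $h(s)=s^2$, as lying outside their theory, and they leave inequalities to future work.

Singularities arise when the feasible sets of different agents are tangent, and in complementarity and rank constraints. The difficulty is already visible in
$$\min\ s\quad\text{subject to}\quad s^2=0. \tag{1}$$
This problem has no Lagrange multiplier, so dynamics whose equilibria are KKT points have no equilibrium at all. Moreover, the perturbed constraint $s^2=\eta$ is infeasible for $\eta<0$ and moves the minimizer by $\sqrt\eta$ for $\eta>0$. One might therefore expect that such minimizers cannot be computed by exponentially stable dynamics.

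In centralized optimization, fast local convergence without linear independence is known when multipliers exist and a second-order condition holds [7, 8]. Without constraints, growing step sizes give nearly linear convergence under fourth-order growth [9].

The closest precedent for our approach is deflation in numerical algebraic geometry [10–12]. It replaces a singular system by a larger regular one, and so restores both speed and conditioning. However, it relies on rank decisions and linear algebra for the whole system, which no agent can perform locally.

We also borrow three other ideas. Extrapolation along a penalty or homotopy path comes from [13, 14]; see also [15]. The analyticity of optimization paths after a power substitution is studied in [16]. The affine structure of equations for truncated arcs is a Hensel-type argument used in [17, Lemma 3.4].

In this paper, we combine these ideas into an extension that needs no rank decision and is evaluated by neighbor communication. The main contributions are as follows.

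- For analytic data and almost every regularization center, we show that every strict local minimizer is encoded by a finite extended system with a locally affine solution set and a Lipschitz error bound. No constraint qualification, multiplier or growth rate is needed.
- We construct a distributed realization with fixed gains. For suitable orders and sufficiently small parameters, it is exponentially stable and has a linear gain from small disturbances to the error. If the constraint violation has compact sublevel sets, it converges from almost every point of a prescribed sublevel set.
- We prove that no countable family of methods achieves this linear gain on all analytic problems with derivatives of bounded order. We also prove that no countable family achieves exponential convergence on all $C^\infty$ problems.

The orders, thresholds and rates depend on the instance, and we claim no uniform complexity bound.

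Section 2 formulates the problem. Section 3 presents the extension and its realization. Section 4 discusses multipliers, regions of attraction and the converse results, and Section 5 concludes. Proposition 1 and the theorems are proved in the Appendices.

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\Pi_Q$ for the projection onto a closed convex set $Q$. The projection onto the cube $\{v:\|v-z\|_\infty\le r\}$ is $\operatorname{clip}_{z,r}$. The coefficient of $u^j$ in the Taylor series of $g$ at $0$ is $[u^j]g(u)$. A vector polynomial is identified with its stacked coefficients. The value of $C>0$ may change from line to line.

## 2 Problem Formulation

Consider $N$ agents on a graph with symmetric weights $a_{ij}\ge0$, where $a_{ij}>0$ exactly for neighbors. They solve
$$
\begin{aligned}
\min_{s\in\mathbb R^d}\quad &F(s):=\sum_{i=1}^N f_i(s)\\
\text{s.t.}\quad &h_i^{\rm d}(s)=0,\quad g_i^{\rm d}(s)\le0,\qquad i=1,\dots,N,\\
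&\sum_{i=1}^N h_i^{\rm c}(s)=0,\quad \sum_{i=1}^N g_i^{\rm c}(s)\le0 .
\end{aligned}\tag{$\mathcal P$}
$$
Only agent $i$ knows the maps with index $i$. The constraint maps are vector valued, and any of them may be absent. Thus $\mathcal P$ contains both problem classes of [1]. Its feasible set is denoted by $\Omega$.

**Assumption 1.** The graph is undirected and connected.

**Assumption 2.** All objective and constraint maps are real analytic on $\mathbb R^d$.

We lift the coupled constraints as in [1] and use squared slacks for the inequalities. Agent $i$ holds $w_i=(x_i,\sigma_i^{\rm d},\sigma_i^{\rm c},\zeta_i)$ and the residual
$$
y_i(w)=\begin{pmatrix}
\sum_j a_{ij}(x_i-x_j)\\
h_i^{\rm d}(x_i)\\
g_i^{\rm d}(x_i)+(\sigma_i^{\rm d})^2\\
\operatorname{col}\big(h_i^{\rm c}(x_i),\,g_i^{\rm c}(x_i)+(\sigma_i^{\rm c})^2\big)+\sum_j a_{ij}(\zeta_i-\zeta_j)
\end{pmatrix},
$$
where squares are taken componentwise. Agent 1 appends $\zeta_1$ to its residual. Let $w\in\mathbb R^n$ and $y$ be the stacked vectors, and put
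$$f(w):=\sum_i f_i(x_i),\qquad P(w):=\tfrac12\|y(w)\|^2 .$$

By Assumption 1, the kernel of the Laplacian is the consensus subspace, and its image consists of the vectors with zero sum. Hence $P(w)=0$ implies $x_1=\dots=x_N\in\Omega$, and every point of $\Omega$ arises in this way.

Moreover, bounds on $y(w)$ and on one $x_i$ imply a bound on $w$. Indeed, the consensus residual bounds all $x_j$. The local and summed coupled residuals then bound the slacks. Finally, $\zeta_1$ and the Laplacian term bound $\zeta$.

A nonempty compact set $K\subset\Omega$ is an *isolated minimizing set* if $K=\arg\min_{\Omega\cap U}F$ for some neighborhood $U$ of $K$. Its lift
$$\tilde K:=\{w:P(w)=0,\ x_1\in K\}$$
is nonempty and compact. It has a compact neighborhood $W$ such that
$$\tilde K=\arg\min\{f(w):w\in W,\ P(w)=0\}. \tag{2}$$

**Remark 1.** Every strict local minimizer is an isolated minimizing set, regardless of the rate at which $F$ grows. So is the set of global minimizers, if it is nonempty and compact. The set $\Omega$ need not be a manifold.

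The next assumption is used only in Theorem 2.

**Assumption 3.** The sublevel sets of $P$ are compact.

**Remark 2.** Assumption 3 holds if one agent has a ball constraint among its local inequalities. A redundant ball is allowed, since no constraint qualification is imposed.

## 3 Singular Local and Coupled Constraints

We first construct a regular output that identifies the minimizer, and then regulate it by a distributed iteration.

### 3.1 Ideal Dynamic-Extension Design

Fix a center $c\in\mathbb R^n$, whose blocks the agents may draw independently at random. Define
$$\Phi(w,t):=P(w)+t f(w)+\tfrac{t^2}{2}\|w-c\|^2 .$$
Gradients and Hessians of $\Phi$ are taken with respect to $w$.

For integers $m,b\ge1$, a *branch of type* $(m,b)$ is a curve $\omega$, analytic near $u=0$, with $\nabla\Phi(\omega(u),u^m)=0$ and the following property. The matrix
$$H(u):=\nabla^2\Phi(\omega(u),u^m)$$
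is invertible for small $u>0$, and $\|H(u)^{-1}\|=O(u^{-b})$. The inertia of $H(u)$ is then constant for small $u>0$. The branch is *minimizing* if $H(u)\succ0$ there. Its *endpoint* is $\omega(0)$.

We use standard facts about globally subanalytic sets [18, 19]. They include the graphs of analytic maps restricted to compact semialgebraic sets. They are closed under Boolean operations, products and projections, and they admit finite cell decompositions. In particular, such a subset of $\mathbb R$ is a finite union of points and intervals. A bounded globally subanalytic function of $t>0$ is, near $0$, a convergent power series in $t^{1/m}$ for some $m$.

**Lemma 1.** *Under Assumptions 1 and 2, the following hold for almost every $c$.*

*(i) For every closed ball $B$, there are finitely many branches of a common type $(m,b)$ whose values at $u$ are, for all small $u>0$, exactly the critical points of $\Phi(\cdot,u^m)$ in $B$.*

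*(ii) For every isolated minimizing set $K$, some minimizing branch has its endpoint in $\tilde K$.*

*Proof.* For $t>0$, the function $\Phi(\cdot,t)$ has a degenerate critical point exactly when $c$ is a critical value of $w\mapsto w+t^{-2}(\nabla P+t\nabla f)$. The set of such pairs $(c,t)$ is $\sigma$-compact. By the theorems of Sard and Fubini, for almost every $c$ the corresponding values of $t$ form a null set. Fix such a $c$.

The set of $t\in(0,1]$ with a degenerate critical point in $B$ is null and globally subanalytic, so it is finite. For small $t$, the critical points in $B$ are therefore nondegenerate and finite in number. By cell decomposition, they form finitely many bounded globally subanalytic curves. These become analytic at $0$ after a common substitution $t=u^m$. Along each curve, $\det H(u)$ is analytic and not identically zero. Cramer's rule gives $b$, which proves (i).

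For (ii), take $B\supset W$, with $W$ as in (2). Let $w_t$ minimize $\Phi(\cdot,t)$ over $W$. Comparison with a point $w^\circ\in\tilde K$ gives
$$P(w_t)+tf(w_t)\le tf(w^\circ)+O(t^2).$$
Hence all cluster points of $w_t$ as $t\downarrow0$ lie in $\tilde K\subset\operatorname{int}W$. For small $t$, the point $w_t$ is thus critical, and its Hessian is positive semidefinite and invertible. Along a sequence $t\downarrow0$, these points lie on one branch, which has the required properties. ∎

We now replace the point $w$ by a polynomial $X(u)=\sum_{j=0}^pX_ju^j$ with $X_j\in\mathbb R^n$. The *extended output* is
$$R(X):=\operatorname{col}(R_0,\dots,R_p),\qquad R_j(X):=[u^j]\,\nabla\Phi(X(u),u^m). \tag{3}$$
It is an analytic function of $X$, and it is defined by the data, $c$, $m$ and $p$ alone.

**Proposition 1.** *Suppose Assumption 2 holds. Let $\omega$ be a branch of type $(m,b)$, let $p\ge2b-1$, and let $X^*$ be the Taylor polynomial of $\omega$ of degree $p$. Put $A:=DR(X^*)$ and $\mathcal M:=X^*+\ker A$. Then $R(X)=0$ and $X_0=\omega(0)$ for every $X\in\mathcal M$. Moreover, for $X$ near $X^*$,*
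$$\|X_0-\omega(0)\|\le\operatorname{dist}(X,\mathcal M)\le C\|R(X)\| .$$

The Jacobian $A$ may be singular. However, a polynomial in its kernel vanishes at $u=0$ to an order greater than $p/2$. Nonlinear terms in such a polynomial are removed by the truncation in (3). The remaining degeneracy is therefore exactly affine, and it does not affect $X_0$.

### 3.2 Distributed Singular-Perturbation Realization

Feedback linearization of (3) would require a network-wide inversion and knowledge of the rank of $A$. We instead descend the function $V(X):=\frac12\|R(X)\|^2$.

**Lemma 2.** *For $0\le l\le p$,*
$$\frac{\partial V}{\partial X_l}=[u^{p-l}]\Big(\nabla^2\Phi(X(u),u^m)\sum_{j=0}^pR_j(X)\,u^{p-j}\Big). \tag{4}$$
*Each agent can compute its block of $\nabla V(X)$ in four rounds of neighbor communication, with $O(p)$ vectors per message. It uses only derivatives of its own data, of order at most $p+2$.*

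*Proof.* Let $H_j:=[u^j]\nabla^2\Phi(X(u),u^m)$. Then $\partial R_j/\partial X_l=H_{j-l}$ for $j\ge l$, and this derivative is zero otherwise. Since $H_j$ is symmetric, $\partial V/\partial X_l=\sum_{j\ge l}H_{j-l}R_j$, which is (4).

To compute its block of $\nabla\Phi$, an agent needs its neighbors' values of $x_j,\zeta_j$, and then their consensus and coupled residuals. Differentiating this computation gives a Hessian–vector product in two further rounds. Performing both computations modulo $u^{p+1}$ gives (3) and (4). ∎

Only Taylor coefficients along a curve are required. Univariate Taylor arithmetic [20] provides them without forming derivative tensors.

It remains to bring $X$ near $X^*$ and keep it there. For this purpose, the agents sample the branch at a small, fixed value of the singular-perturbation parameter $\tau=\delta^m$. Let
$$u_j:=\delta+j\delta^{p+2},\qquad j=0,\dots,p .$$
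For $\xi_0,\dots,\xi_p\in\mathbb R^n$, let $Y(\xi)$ be the polynomial of degree at most $p$ that takes the value $\xi_j$ at $u_j$. With step size $T>0$, the realization is
$$
\begin{aligned}
\xi_0^+&=\xi_0-T\nabla\Phi(\xi_0,u_0^m),\\
\xi_j^+&=\operatorname{clip}_{\xi_0,\ \delta^{p+1}}\big(\xi_j-T\nabla\Phi(\xi_j,u_j^m)\big),\qquad j=1,\dots,p,\\
X^+&=\operatorname{clip}_{Y(\xi),\ \sqrt\delta}\big(X-T\nabla V(X)\big).
\end{aligned}\tag{5}
$$

The first line selects a branch, and the second samples the same branch. The third removes the bias caused by $\delta>0$. Its saturation also prevents disturbances from driving $X$ far along $\mathcal M$. Interpolation and clipping act separately on each coordinate of $\mathbb R^n$, so (5) is distributed by Lemma 2. The estimate $\hat s_i$ of agent $i$ is the $x_i$-component of $X_0$.

Write (5) as $Z^+=\Gamma(Z)$, with $Z=(\xi_0,\dots,\xi_p,X)$. The map $\Gamma$ is time invariant and locally Lipschitz. We allow disturbances:
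$$Z^{k+1}=\Gamma(Z^k)+\mathsf d^k. \tag{6}$$
The *basin* of a set consists of the states whose undisturbed trajectories approach it.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. Let $\omega$ be a minimizing branch of type $(m,b)$, and let $p\ge2b-1$. There exist $\delta^*,T^*>0$ such that the following holds for all $\delta\in(0,\delta^*)$ and $T\in(0,T^*)$.*

*The map $\Gamma$ has a nonempty compact set $\mathcal E_\omega$ of fixed points, with an open basin, on which $X_0=\omega(0)$. There is $\lambda\in(0,1)$ such that, for every compact subset of the basin, there are $C,\bar\eta>0$ for which*
$$
\|X_0^k-\omega(0)\|\le\operatorname{dist}(Z^k,\mathcal E_\omega)\le C\lambda^k\operatorname{dist}(Z^0,\mathcal E_\omega)+C\sum_{l<k}\lambda^{k-1-l}\|\mathsf d^l\| \tag{7}
$$
*whenever $Z^0$ lies in that subset and $\sup_l\|\mathsf d^l\|\le\bar\eta$.*

*In particular, for almost every $c$ and every isolated minimizing set $K$, there are such a branch and a point $s^*\in K$ for which (7) bounds $\max_i\|\hat s_i^k-s^*\|$.*

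**Corollary 1.** *In the setting of the last assertion, let $Z^0$ lie in the basin. Suppose that iteration $k$ uses data within $\eta_k$ of the true data in the $C^{p+2}$ norm on a sufficiently large ball. These data need not be analytic or feasible. If $\sup_k\eta_k$ is sufficiently small, then*
$$\max_i\|\hat s_i^k-s^*\|\le C\lambda^k+C\sum_{l<k}\lambda^{k-1-l}\eta_l .$$

*Proof.* By (7), trajectories with disturbances at most $\bar\eta$ remain in a fixed compact set. On that set, Lemma 2 and the nonexpansiveness of clipping show that the inexact data produce a disturbance of size at most $C\eta_k$. The claim follows by induction on $k$. ∎

**Remark 3.** Small data errors of order $k^{-1/2}$ thus give an estimation error of order $k^{-1/2}$. For (1), solving the perturbed problems exactly would in general give an error of order $k^{-1/4}$, or no solution. The iteration treats small changes in the data as noise: it estimates the minimizer of the true problem, and need not solve the perturbed one.

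**Remark 4.** For polynomial data, the orders can be fixed in advance. Let $D$ bound the degree of $\nabla\Phi$ in $(w,t)$. By Bézout's theorem, each branch lies on an irreducible complex curve of degree at most $D^n$. In a primitive parametrization, $t$ and $\det\nabla^2\Phi$ therefore vanish to orders at most $D^n$ and $nD^{n+1}$. After a power substitution, every branch has type $(m,b)$ with $m=(D^n)!$ and $b=mnD^{n+1}$. These bounds are very crude, as the next examples show.

## 4 Discussion

### 4.1 Connection between the Extension and Lagrange Multipliers

Consider either equality-constrained problem of [1], with analytic data, under the rank and quadratic-growth assumptions made there. At the lifted minimizer, $Dy$ maps onto a fixed subspace containing all values of $y$. The Hessian $H_L$ of the Lagrangian is positive definite on $\ker Dy$. The implicit function theorem applied to
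$$\nabla f+Dy^\top\mu+t(w-c)=0,\qquad y=t\mu,$$
with $\mu$ in that subspace, gives a curve of critical points that is analytic in $t$.

Along this curve, $\nabla^2\Phi=Dy^\top Dy+tH_L+O(t^2)$. By Finsler's lemma, this matrix is bounded below by a positive multiple of $tI$. Hence $m=b=p=1$ suffices. At a feasible $X_0$,
$$R_0=0,\qquad R_1=\nabla f+Dy^\top(Dy\,X_1).$$
The first-order extension thus recovers the KKT system, with multiplier $Dy\,X_1$.

Higher coefficients take over this role when no multiplier exists. For (1), we have $\nabla\Phi=2s^3+t+t^2(s-c)$. There is a minimizing branch $\omega(u)=-2^{-1/3}u+O(u^4)$ of type $(3,2)$. With $p=3$,
$$
\begin{aligned}
R_0&=2X_0^3, & R_1&=6X_0^2X_1,\\
R_2&=6X_0X_1^2+6X_0^2X_2,\qquad & R_3&=2X_1^3+12X_0X_1X_2+6X_0^2X_3+1 .
\end{aligned}
$$
Here $\mathcal M=\{X_0=0,\ X_1=-2^{-1/3}\}$. On this set, the Jacobian of $(R_2,R_3)$ with respect to $(X_0,X_1)$ is invertible.

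### 4.2 Enlarged Regions of Attraction

The auxiliary states in (5) need no special initialization, and the first state need not start near a minimizer.

**Theorem 2.** *Suppose Assumptions 1–3 hold. For almost every $c$ and every $\beta>0$, there are integers $m,p_0$ and finitely many minimizing branches with the following properties. For each $p\ge p_0$, there exist $\delta^*,T^*>0$ such that, for all $\delta\in(0,\delta^*)$ and $T\in(0,T^*)$:*

*(i) For almost every $\xi_0^0$ with $P(\xi_0^0)\le\beta$, and all values of the other initial states, $Z^0$ lies in the basin of $\mathcal E_\omega$ for one of these branches. Hence (7) holds. The endpoint $\omega(0)$ is a critical point of $P$.*

*(ii) There is $\beta_0>0$, depending only on $P$, such that this endpoint satisfies $P(\omega(0))=0$ whenever also $P(\xi_0^0)\le\beta_0$.*

*(iii) Given an isolated minimizing set $K$, and after decreasing $\delta^*$ if necessary, this endpoint lies in $\tilde K$ whenever $\xi_0^0$ lies in a certain neighborhood of $\tilde K$. The neighborhood is independent of $p$, $\delta$ and $T$.*

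Part (ii) is a counterpart of the tubular-neighborhood result of [1], without a rank or Polyak–Łojasiewicz condition. Every endpoint in (i) is a limit of strict local minimizers of the penalty functions. We assert that it is a local minimizer of $\mathcal P$ only in case (iii).

### 4.3 Necessity of Higher Derivatives and Analyticity

The design in [1] uses first derivatives and does not require analytic data. We now show that neither feature can be kept for arbitrary singularities.

Take $N=d=1$, $F(s)=s$, and one constraint $h(s)=0$ with a single solution $s^*$. Quadratic growth on the feasible set holds trivially. A *procedure* is any deterministic rule that, at step $k$, queries derivatives of $h$ at one point and then outputs $s^k$. Its memory, gains and computations are unrestricted. We allow a countable family of procedures, so that tuning and initialization may depend on the instance.

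A procedure has *linear gain* at $h$ if, for some $C$,
$$\limsup_{k\to\infty}|s^k-s^*|\le C\eta$$
whenever all answers have errors at most $\eta$, where $0\le\eta\le1/C$.

Let $\mathcal B$ be the set of holomorphic functions on $|\operatorname{Im}s|<1$ that are real on $\mathbb R$ and bounded by $1/2$. For $\varphi\in\mathcal B$, Cauchy's estimate gives $|\varphi'|\le1/2$ on $\mathbb R$. Hence $s-\varphi(s)$ has a unique real zero $s_\varphi\in[-1/2,1/2]$.

**Theorem 3.** *(i) Let $q\ge2$. Consider any countable family of procedures that query derivatives of order at most $q-2$ at points of $[-1,1]$. There is $\varphi\in\mathcal B$ such that none of them has linear gain at $h_\varphi(s):=(s-\varphi(s))^q$. In contrast, a countable family of instances of (5), using derivatives of order at most $4q-3$, contains a procedure with linear gain at $h_\varphi$ for every $\varphi\in\mathcal B$.*

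*(ii) Consider any countable family of procedures that receive exact derivatives of all orders. There is a coercive $h\in C^\infty(\mathbb R)$ with a single zero $s^*$ such that each procedure has $|s^k-s^*|>1/k$ for infinitely many $k$.*

On the family in (i), the derivative order used by (5) is therefore optimal up to a constant factor.

## 5 Conclusions

For analytic problems, exponential stability of distributed optimization requires neither a constraint qualification nor quadratic growth. A finite dynamic extension gives a regular output, and a realization with fixed, suitably chosen gains regulates it exactly. The resulting estimates have linear sensitivity to small errors, even when the optimization problem itself does not. It remains to find useful bounds on the orders and rates for structured singularities, and to select the parameters online without losing this robustness.

## Appendix A. Proof of Proposition 1

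Let $\Delta$ be a polynomial of degree at most $p$. Since $X^*(u)=\omega(u)+O(u^{p+1})$,
$$R_j(X^*+\Delta)=[u^j]\,\nabla\Phi(\omega(u)+\Delta(u),u^m),\qquad 0\le j\le p. \tag{8}$$
Differentiating at $\Delta=0$ gives $(A\Delta)_j=[u^j]H(u)\Delta(u)$.

If $A\Delta=0$, then $H(u)\Delta(u)=O(u^{p+1})$. Hence $\Delta(u)=O(u^{p+1-b})$ as $u\downarrow0$. Since $p+1-b\ge b\ge1$, we obtain $\Delta_0=0$. Since $2(p+1-b)\ge p+1$, Taylor's formula also gives
$$\nabla\Phi(\omega(u)+\Delta(u),u^m)=H(u)\Delta(u)+O(\|\Delta(u)\|^2)=O(u^{p+1}).$$
By (8), $R$ vanishes on $\mathcal M$.

In particular, $A\ne0$. Let $\sigma$ be its smallest positive singular value. For any $X$, put $E:=X-\Pi_{\mathcal M}X$, so that $\|AE\|\ge\sigma\|E\|$. The segment from $X-E$ to $X$ stays within distance $\|X-X^*\|$ of $X^*$. Therefore, near $X^*$,
$$R(X)=R(X)-R(X-E)=AE+O(\|X-X^*\|\,\|E\|). \tag{9}$$
Thus $\|R(X)\|\ge\frac\sigma2\|E\|$ in a neighborhood of $X^*$. Finally, $\|X_0-\omega(0)\|\le\|E\|$, because the constant coefficient equals $\omega(0)$ on $\mathcal M$. ∎

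## Appendix B. Proof of Theorem 1

Clipping is nonexpansive in its argument. It is also nonexpansive in its center, as one checks coordinatewise:
$$\|\operatorname{clip}_{z,r}(v)-\operatorname{clip}_{z',r}(v)\|\le\|z-z'\|. \tag{10}$$
In Steps 1–3, $C$ and the constants in $O(\cdot)$ are independent of $\delta$ and $T$.

**Step 1: the samples.** Put $\xi_j^*:=\omega(u_j)$ and $e_j:=\|\xi_j-\xi_j^*\|$. Let
$$\mathcal D:=\{\xi:\|\xi-\xi_0^*\|_\infty\le2\delta^{p+1}\}.$$
For small $\delta$, we have $\|\xi_j^*-\xi_0^*\|=O(\delta^{p+2})\le\delta^{p+1}$. On $\mathcal D$,
$$\nabla^2\Phi(\xi,u_j^m)=H(\delta)+O(\delta^{p+1}).$$
Since $H(\delta)\succeq\delta^bI/C$ and $p+1>b$, these Hessians lie between $\mu_\delta I$ and $CI$ for some $\mu_\delta>0$.

For $T\le1/C$, the $j$th gradient step is therefore $(1-\mu_\delta T)$-Lipschitz on $\mathcal D$. It fixes $\xi_j^*$, and so does $\operatorname{clip}_{\xi_0^*,\delta^{p+1}}$. By (10),
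$$
\begin{aligned}
e_0^+&\le(1-\mu_\delta T)e_0 &&\text{if }\xi_0\in\mathcal D,\\
e_j^+&\le(1-\mu_\delta T)e_j+e_0\quad &&\text{if }\xi_j\in\mathcal D,\ j\ge1 .
\end{aligned}\tag{11}
$$

**Step 2: interpolation.** Let $Y^*:=Y(\xi^*)$. For small $\delta$, each scalar component of $\omega-Y^*$ has $p+1$ zeros in $[0,2\delta]$. By Rolle's theorem, each of its derivatives of order at most $p$ has a zero there. Its derivative of order $p+1$ is that of $\omega$, and is bounded. Integrating successively shows that all derivatives of order at most $p$ are $O(\delta)$. Hence $\|Y^*-X^*\|=O(\delta)$.

Put $r:=\sqrt\delta$, and take $\delta$ so small that $\|Y^*-X^*\|\le r/2$. Define
$$Q:=\{X:\|X-Y^*\|_\infty\le r\},\qquad S:=Q\cap\mathcal M .$$
The cube $Q$ contains the Euclidean ball of radius $r/2$ about $X^*$.

**Step 3: the extended state.** Let $\nu:=n(p+1)$ and $\gamma:=2+3\sqrt\nu$. For any $X$, put $E:=X-\Pi_{\mathcal M}X$ and $\varrho:=\operatorname{dist}(X,Q)$. We first show that
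$$\operatorname{dist}(X,S)\le\gamma(\|E\|+\varrho), \tag{12}$$
by a standard interior-point argument for intersections of convex sets [21].

Suppose first that $X\in Q$ and $E\neq0$. With $\theta:=\|E\|/(\|E\|+r/2)$, the point
$$(1-\theta)(X-E)+\theta X^*=(1-\theta)X+\theta\Big(X^*-\frac r2\frac{E}{\|E\|}\Big)$$
belongs to both $\mathcal M$ and $Q$. Its distance from $X$ is at most
$$\|E\|+\theta\|X-X^*\|\le(1+3\sqrt\nu)\|E\|.$$
If $X\in Q$ and $E=0$, then $X\in S$. Applying these bounds to $\Pi_QX$ proves (12) in general.

Now suppose $\|X-X^*\|_\infty\le2r$. Put
$$X_S:=\Pi_SX,\qquad e_X:=\|X-X_S\|,\qquad \ell:=\|E\|+\varrho .$$
By (9), $\nabla V(X)=A^\top AE+O(r\|E\|)$. Since $A(X-X_S)=AE$, inequality (12) gives
$$\langle\nabla V(X),X-X_S\rangle\ge\sigma^2\|E\|^2-Cr\ell^2,\qquad\|\nabla V(X)\|\le C\ell .$$
For $v:=X-T\nabla V(X)$, we also have $\operatorname{dist}(v,Q)^2\ge\varrho^2/2-T^2\|\nabla V(X)\|^2$. The projection inequality yields
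$$
\begin{aligned}
\|\Pi_Qv-X_S\|^2&\le\|v-X_S\|^2-\operatorname{dist}(v,Q)^2\\
&\le e_X^2-2T\sigma^2\|E\|^2-\tfrac12\varrho^2+CT(r+T)\ell^2 .
\end{aligned}
$$
Choose $\delta^*,T^*$ so that $T\le1/(4\sigma^2)$ and $C(r+T)\le\sigma^2/2$. Then $2T\sigma^2\|E\|^2+\varrho^2/2\ge T\sigma^2\ell^2$, and therefore
$$\|\Pi_Qv-X_S\|^2\le e_X^2-\tfrac12T\sigma^2\ell^2\le\Big(1-\frac{T\sigma^2}{2\gamma^2}\Big)e_X^2 .$$
The actual update is clipped about $Y(\xi)$ instead of $Y^*$. By (10) and the linearity of interpolation,
$$e_X^+\le\Big(1-\frac{T\sigma^2}{4\gamma^2}\Big)e_X+C_\delta\sum_{j=0}^pe_j\qquad\text{if }\|X-X^*\|_\infty\le2r. \tag{13}$$

**Step 4: the interconnection.** Fix $\delta$ and $T$. The set
$$\mathcal E_\omega:=\{(\xi_0^*,\dots,\xi_p^*)\}\times S$$
is nonempty and compact. By Proposition 1, it consists of fixed points with $X_0=\omega(0)$. The conditions in (11) and (13) hold in a neighborhood of it. Define
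$$\mathcal W:=e_0+\varepsilon\sum_{j\ge1}e_j+\varepsilon^2e_X .$$
For small $\varepsilon>0$, these triangular estimates give $\mathcal W(\Gamma(Z))\le\lambda\mathcal W(Z)$ on some set $\{\mathcal W\le\alpha\}$, with $\alpha>0$ and $\lambda\in(0,1)$.

The function $\mathcal W$ is Lipschitz and comparable to $\operatorname{dist}(\cdot,\mathcal E_\omega)$. On this sublevel set, (6) thus satisfies
$$\mathcal W(Z^{k+1})\le\lambda\mathcal W(Z^k)+C\|\mathsf d^k\| .$$
For small disturbances the sublevel set is invariant, and (7) follows there.

The basin is the increasing union of the open sets $\Gamma^{-k}\{\mathcal W<\alpha/2\}$. A compact subset of it enters $\{\mathcal W<\alpha/2\}$ by a common time $k_0$. For sufficiently small disturbances, the first $k_0$ iterates remain in a compact set and $\mathcal W(Z^{k_0})\le\alpha$. During these steps, local Lipschitz continuity gives
$$\operatorname{dist}(Z^{k+1},\mathcal E_\omega)\le C\operatorname{dist}(Z^k,\mathcal E_\omega)+\|\mathsf d^k\| .$$
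Enlarging $C$ proves (7). The last assertion of the theorem follows from Lemma 1(ii). ∎

## Appendix C. Proof of Theorem 2

Let $B$ be a closed ball containing the unit neighborhood of $\{P\le\beta+1\}$. Take the branches and their type $(m,b)$ from Lemma 1(i), and set $p_0:=2b-1$. Take $\delta,T$ so small that Lemma 1(i) applies at $u=\delta$, and Theorem 1 applies to every minimizing branch.

Write $z^k:=\xi_0^k$, $\tau:=\delta^m$ and $\phi:=f+\frac\tau2\|\cdot-c\|^2$. Then $\Phi(\cdot,\tau)=P+\tau\phi$. Choose $M\ge1$ that bounds $|\phi|$ and the first and second derivatives of $P$ and $\phi$ on $B$, for all $\tau\le1$. Require $T\le1/(4M)$ and $\tau\le1/(2M)$.

**Part (i).** Let $g^k:=\nabla\Phi(z^k,\tau)$. If $P(z^k)\le\beta+1$, the next step has length at most $1/2$ and lies in $B$. It decreases $\Phi(\cdot,\tau)$ by at least $\frac T2\|g^k\|^2$. By induction,
$$P(z^k)\le P(z^0)+2M\tau\le\beta+1, \tag{14}$$
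and $\sum_k\|g^k\|^2<\infty$. The steps tend to zero, and the cluster points belong to a finite critical set. Hence $z^k\to\omega(\delta)$ for one branch $\omega$.

We exclude nonminimizing branches as in [22]. At such a critical point, the Jacobian of the step map has its eigenvalues in $[1/2,3/2]\setminus\{1\}$, and one of them exceeds $1$. By the stable manifold theorem [23], the points whose trajectories remain nearby lie in a submanifold of positive codimension. The step map is bi-Lipschitz on $B$, so preimages in $B$ of null sets are null. Thus $\omega$ is minimizing for almost every $z^0$.

Since $z^k\to\xi_0^*$, clipping forces every $\xi_j^k$ into $\mathcal D$ for all large $k$. By (11), $\xi_j^k\to\xi_j^*$, and so $Y(\xi^k)\to Y^*$. Clipping then forces $\|X^k-X^*\|_\infty\le2r$ for all large $k$. By (13), $e_X\to0$. Hence $Z^0$ lies in the basin, whatever its other components are. Setting $u=0$ in the branch equation gives $\nabla P(\omega(0))=0$.

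**Part (ii).** The Łojasiewicz gradient inequality [18] states that, near each zero of the analytic function $P\ge0$, one has $\|\nabla P\|\ge P^\theta/C$ for some $\theta\in(0,1)$. By compactness, and after increasing $\theta$, there is $\beta_0\in(0,1/2]$ such that
$$\|\nabla P\|\ge P^\theta\qquad\text{on }\{P\le2\beta_0\}. \tag{15}$$
If $P(z^0)\le\beta_0$, then (14) gives $P(\omega(\delta))\le\beta_0+2M\tau$. There are finitely many branches, so $P(\omega(0))\le2\beta_0$ for small $\delta$. Since $\nabla P(\omega(0))=0$, (15) implies $P(\omega(0))=0$.

**Part (iii).** Suppose $P(z^0)\le\beta_0$ and $2M\tau\le\beta_0$, so that (15) applies to every iterate. Define the concave function
$$\psi(v):=\int_0^v\min\{1/\tau,\ 3Ms^{-\theta}\}\,ds .$$
We claim that $\phi+\psi(P)$ does not increase along $z^k$.

Put $\kappa:=\psi'(P(z^k))\in[1,1/\tau]$ and $\Psi:=P+\phi/\kappa$. By concavity, it suffices to show that $\Psi(z^{k+1})\le\Psi(z^k)$. If $\kappa=1/\tau$, then $\nabla\Psi(z^k)=g^k$. Otherwise (15) gives $\|\nabla P(z^k)\|\ge3M/\kappa$, and hence $\|g^k\|\ge2M/\kappa$, whereas $\|\nabla\Psi(z^k)-g^k\|\le M/\kappa$. In both cases,
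$$\|\nabla\Psi(z^k)-g^k\|\le\tfrac12\|g^k\| .$$
Since $\|\nabla^2\Psi\|\le2M$ on $B$,
$$\Psi(z^{k+1})-\Psi(z^k)\le-\tfrac T2\|g^k\|^2+MT^2\|g^k\|^2\le0 .$$
This proves the claim. It follows that
$$f(z^k)\le f(z^0)+\frac\tau2\|z^0-c\|^2+\frac{3M}{1-\theta}P(z^0)^{1-\theta}. \tag{16}$$

Let $F^*$ be the value of $F$ on $K$, and let $W$ be as in (2). The compact sets
$$K_\varepsilon:=\{w\in W:P(w)\le\varepsilon,\ f(w)\le F^*+\varepsilon\}$$
decrease to $\tilde K\subset\operatorname{int}W$, where $\nabla P=0$. We can therefore choose $\varepsilon,\rho>0$ with three properties:

- the closed $\rho$-neighborhood of $K_\varepsilon$ lies in $W$;
- $\|\nabla P\|\le\rho/2$ on $K_\varepsilon$;
- among our finitely many branches, every endpoint in $K_{2\varepsilon}$ belongs to $\tilde K$.

If $M\tau\le\rho/2$, a step from $K_\varepsilon$ ends in $W$. For $z^0$ in a fixed small neighborhood of $\tilde K$ and all small $\tau$, (14) and (16) then give $z^k\in K_\varepsilon$ by induction. Hence $\omega(\delta)\in K_\varepsilon$. For small $\delta$, this implies $\omega(0)\in K_{2\varepsilon}$, and so $\omega(0)\in\tilde K$. ∎

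## Appendix D. Proof of Theorem 3

**Part (i), impossibility.** Suppose that every $\varphi\in\mathcal B$ has a procedure with linear gain. The set $\mathcal B$ is a closed ball in a Banach space with the supremum norm. By Baire's theorem, one procedure and one integer $C$ work for a dense subset of some open ball $\mathcal O\subset\mathcal B$.

Take $\varphi,\tilde\varphi$ in this dense subset, and suppose that
$$\eta:=\|h_\varphi-h_{\tilde\varphi}\|_{C^{q-2}[-1,1]}<1/C .$$
With exact answers for $h_{\tilde\varphi}$, the outputs converge to $s_{\tilde\varphi}$. These answers have errors at most $\eta$ for $h_\varphi$. Therefore
$$|s_\varphi-s_{\tilde\varphi}|\le C\|h_\varphi-h_{\tilde\varphi}\|_{C^{q-2}[-1,1]}. \tag{17}$$
By continuity, (17) holds for all sufficiently close $\varphi,\tilde\varphi\in\mathcal O$.

Fix $\varphi\in\mathcal O$, and put $\chi(s):=\exp(-(s-s_\varphi)^2/\rho^2)$. For each $\rho>0$, this function is bounded on the strip. Apply (17) to $\tilde\varphi=\varphi+\varepsilon\chi$, divide by $\varepsilon$, and let $\varepsilon\downarrow0$. This gives
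$$\frac23\le\frac1{1-\varphi'(s_\varphi)}\le Cq\,\big\|(s-\varphi(s))^{q-1}\chi(s)\big\|_{C^{q-2}[-1,1]} .$$
The $j$th derivative of $(s-\varphi(s))^{q-1}$ is $O(|s-s_\varphi|^{q-1-j})$. Its product with $\chi^{(l)}$ is thus $O(\rho^{q-1-j-l})$, which is $O(\rho)$ for $j+l\le q-2$. The right-hand side tends to zero with $\rho$, a contradiction.

**Part (i), attainability.** Take $c=0$ and $m=2q-1$. The equation $\nabla\Phi(s,u^m)=0$ is locally equivalent to
$$s-\varphi(s)=-u\Big(\frac{1+u^ms}{q(1-\varphi'(s))}\Big)^{1/m}.$$
The implicit function theorem gives an analytic solution with $\omega(0)=s_\varphi$. Along it, $H(u)=C_\varphi u^{2q-2}+O(u^{2q-1})$ with $C_\varphi>0$. It is therefore a minimizing branch of type $(2q-1,2q-2)$.

Apply Theorem 1 with $p=4q-5$, rational $\delta$ and $T$, and a rational initial state near $\mathcal E_\omega$. There are countably many such choices. For small $\delta$ and small errors, all queries lie in $[-1,1]$. By Lemma 2 their order is at most $4q-3$, and errors of size $\eta$ produce disturbances of size $O(\eta)$. Estimate (7) gives linear gain.

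**Part (ii).** We construct $h$ at random. Let $I_0=[0,1]$, and let $h_0\ge0$ be smooth and coercive with zero set $I_0$.

Given an interval $I_j$ of length $L_j$, put $k_j:=\lceil2^j/L_j\rceil$. Split $I_j$ into $2^jk_j$ equal cells, choose one uniformly, and let $I_{j+1}$ be its closed middle third. The lengths are deterministic. Let $\chi_j:\mathbb R\to[0,1]$ be a smooth function that equals $1$ on $I_{j+1}$ and has compact support inside the open cell. We take it to be a translate of a deterministic function.

For deterministic $\alpha_j>0$ decreasing sufficiently fast, the function
$$h:=h_0+\sum_{j\ge0}\alpha_j(1-\chi_j)$$
is smooth. Its only zero is the point $s^*\in\bigcap_jI_j$.

Let $h^{[j]}$ be obtained by replacing $\chi_l$ with $0$ for all $l\ge j$. This function is determined before the $j$th choice. It agrees with $h$ outside a compact subset of the chosen open cell.

Run a given procedure on $h^{[j]}$ for $k_j$ steps. Conditionally on the earlier choices, the chosen open cell contains one of its queries with probability at most $2^{-j}$. The cell comes within $1/k_j$ of its last output with probability at most
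$$\frac{2}{k_jL_j}+\frac{2}{2^jk_j}\le4\cdot2^{-j}.$$
If neither event occurs, the run on $h$ is identical and $|s^{k_j}-s^*|>1/k_j$. By the Borel–Cantelli lemma, this holds almost surely for all large $j$. Since the family is countable, almost every $h$ has this property for all its procedures. ∎
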